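# An Elementary Proof of the Almost Linear VC Dimension Bounds for Piecewise Polynomial Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short, self-contained proof of the upper bound of Bartlett, Maiorov and Meir on the VC dimension of feedforward networks with piecewise polynomial activation functions, with slightly better constants. Earlier proofs rest on Warren's theorem from real algebraic geometry. The proof here uses only a dimension count and the fact that the gradient vanishes at a local maximum. We also shorten the proof of the accompanying lower bound.

## 1 MOTIVATION

The number of examples needed to learn a class of binary-valued functions is governed by its VC dimension, so it is natural to ask how this dimension grows with the size of a neural network. Let $\mathcal F$ be the class computed by a network with $W$ parameters and $k$ computation units in $L$ layers, whose activation functions are piecewise polynomial of degree $l$ with $p$ break-points. For fixed $l$ and $p$, Goldberg and Jerrum [GJ95] obtained the bound $O(W^2)$. The main theorem of Bartlett, Maiorov and Meir [BMM99, Theorem 2.1] states that

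$$\mathrm{VCdim}(\mathrm{sgn}(\mathcal F))\le 2WL\log(2eWLpk)+2WL^2\log(l+1)+2L, \tag{1}$$

which is $O(W\log W)$ at fixed depth. (Logarithms are to base 2.) Sakurai [Sak99] found similar bounds independently, and Bartlett, Harvey, Liaw and Mehrabian [BHLM19] later refined (1) by the same method.

The proofs in [BMM99], [AB99] and [BHLM19] partition the parameter space one layer at a time. At each layer they invoke a form of Warren's theorem [War68]: $N$ polynomials of degree at most $D$ in $n\le N$ variables have at most $2(2eND/n)^n$ sign vectors. Most of the difficulty lies in that theorem. Its proof (see [AB99], Chapters 7 and 8) puts the zero sets in general position using Sard's theorem, bounds the number of components of their complement in terms of the components of their intersections, and bounds the latter using Bézout's theorem.

The contribution of this note is a proof of (1) that needs none of these steps. We observe that the denominator $n$ in Warren's bound is discarded in the derivation of (1), so the cruder bound $(2ND+1)^n$ is enough. We prove this bound directly, by maximizing a single auxiliary polynomial. The theorem then follows from $L$ applications of the pigeonhole principle. No outside result is used beyond basic calculus and linear algebra.

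The ingredients have earlier sources. Fixing the polynomial pieces layer by layer is the idea of [BMM99]. Counting regions through critical points, with bounds of the order used here, goes back to Oleinik and Petrovskii, Milnor, and Thom; see [Mil64], and the appendix of [ST12] for a short version based on Bézout's theorem. Perturbing a polynomial by high powers of the variables, so that the critical equations can be used to reduce monomials, is a device from algorithmic real algebraic geometry and optimization ([BPR06, Chapter 12], [HJ03], [JP10]). It is the closest precursor of our Lemma 2.1. Rónyai, Babai and Ganapathy [RBG01] used a dimension count to bound zero-patterns, which do not distinguish positive values from negative ones. We claim only the combination of these ideas into a complete elementary proof of (1), which we have not seen elsewhere.

## 2 UPPER BOUNDS

We first fix the definitions, which are those of [BMM99]. Put $\mathrm{sgn}(u)=1$ for $u\ge0$ and $\mathrm{sgn}(u)=0$ for $u<0$.

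**Definition 1** *A class $\mathcal H$ of $\{0,1\}$-valued functions shatters the points $x_1,\dots,x_m$ if each of the $2^m$ labelings of these points is produced by some member of $\mathcal H$. The VC dimension $\mathrm{VCdim}(\mathcal H)$ is the supremum of the sizes of shattered sets.*

A network consists of input units, which hold the coordinates of $x\in\mathbf R^d$, and computation units, which are arranged in $L$ layers. A computation unit may receive edges from input units and from units in any lower layer. Its *net input* is $w_0+\sum_e w_ez_e$, where $w_0$ is its bias, $w_e$ is the weight of the incoming edge $e$, and $z_e$ is the value of the unit at which $e$ starts. Its value is its activation function applied to its net input.

The last layer contains only the output unit, whose activation function is the identity. Every other computation unit has a fixed activation function with break-points $t_1<\dots<t_p$, which is a polynomial of degree at most $l$ on each of $(-\infty,t_1),[t_1,t_2),\dots,[t_p,\infty)$. Continuity is not assumed.

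The weights and biases form the parameter vector $a\in\mathbf R^W$, padded with unused coordinates if there are fewer than $W$ of them. We write $f(x,a)$ for the output, $\mathcal F=\{f(\cdot,a):a\in\mathbf R^W\}$, and $\mathrm{sgn}(\mathcal F)=\{\mathrm{sgn}\circ g:g\in\mathcal F\}$. Since $\mathcal F=-\mathcal F$, the opposite convention for $\mathrm{sgn}(0)$ gives the same VC dimension.

The following lemma takes the place of Warren's theorem.

**Lemma 2.1** *Let $f_1,\dots,f_N$ be real polynomials of degree at most $D$ in $n$ variables. As $a$ ranges over $\mathbf R^n$, the sign vector $(\mathrm{sgn} f_1(a),\dots,\mathrm{sgn} f_N(a))$ takes at most $(2ND+1)^n$ values.*

PROOF Let $T\subset\mathbf R^n$ contain one point for each sign vector that occurs. Since $T$ is finite, adding a small positive constant to every $f_j$ makes these polynomials nonzero on $T$ without changing their signs there. So assume that no $f_j$ vanishes at any point of $T$. Put $r=2ND+1$ and

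$$P=(f_1\cdots f_N)^2,\qquad Q(a)=P(a)-\varepsilon\,(a_1^{r+1}+\dots+a_n^{r+1}),$$

with $\varepsilon>0$ small enough that $Q>0$ on $T$. As $r+1$ is even and exceeds $\deg P$, we have $Q\le P$, and $Q(a)\to-\infty$ as $\|a\|\to\infty$.

Hence, for each $c\in T$, the polynomial $Q$ attains a maximum on the closed set

$$\{a: f_j(a)f_j(c)\ge0\text{ for all }j\},$$

say at $c^*$. Because $P(c^*)\ge Q(c^*)\ge Q(c)>0$, all the defining inequalities are strict at $c^*$. So $c^*$ has the same sign vector as $c$, and it is an interior point, which gives $\nabla Q(c^*)=0$. The set $Z=\{c^*:c\in T\}$ therefore has $|T|$ elements, and every $a\in Z$ satisfies

$$a_i^{\,r}=\frac1{\varepsilon(r+1)}\,\frac{\partial P}{\partial a_i}(a),\qquad i=1,\dots,n. \tag{2}$$

The right side of (2) has degree less than $r$. Thus any monomial with an exponent of at least $r$ agrees on $Z$ with a polynomial of smaller total degree. By induction on the degree, every polynomial agrees on $Z$ with a linear combination of the $r^n$ monomials whose exponents are all less than $r$. But every real function on $Z$ is the restriction of a polynomial, since $\prod_{z'\in Z\setminus\{z\}}\|a-z'\|^2$ vanishes at all points of $Z$ except $z$. So these $r^n$ monomials span $\mathbf R^Z$, and $|T|=|Z|\le r^n$. ∎

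We can now state the main result.

**Theorem 2.1** *Let $W,k,L,l,p$ be positive integers, and let $\mathcal F$ be the class computed by a network as above, with at most $W$ parameters and at most $k$ computation units in $L$ layers. Put $D=1+l+\dots+l^{L-1}$. Then*

$$\mathrm{VCdim}(\mathrm{sgn}(\mathcal F))\le 2WL\log(4WLpkD).$$

Since $D\le(l+1)^{L-1}$, the right side is at most

$$2WL\log(4WLpk)+2WL(L-1)\log(l+1).$$

As $4<2e$, this proves (1) for all values of the parameters.

The idea of the proof is to start with one parameter vector for each labeling of a shattered set, and to move up through the network, keeping at each layer only the vectors that make the most common choice of polynomial pieces. Lemma 2.1 limits the loss at each step. Once the output signs are fixed as well, only one vector remains.

PROOF OF THEOREM 2.1 Suppose that $x_1,\dots,x_m$ are shattered, with $m\ge1$. For $n<L$, the *tests* of layer $n$ are the functions

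$$a\mapsto(\text{net input of unit }h\text{ on input }x_j\text{ with parameters }a)-t,$$

where $h$ is in layer $n$, $t$ is a break-point of $h$, and $1\le j\le m$. The tests of layer $L$ are the functions $a\mapsto f(x_j,a)$. Each layer has at most $mpk$ tests.

Suppose that every test of the layers below $n$ has constant sign on a set $A\subseteq\mathbf R^W$. Then, for each $x_j$, each unit in those layers uses a single polynomial piece throughout $A$. The net inputs in layers $1,\dots,n$ therefore agree on $A$ with polynomials in $a$. Their degree is at most $1$ in the first layer, and each further layer turns a degree bound $\delta$ into $1+l\delta$, so all the degrees are at most $D$. By Lemma 2.1, the number of sign vectors of the tests of layer $n$ on $A$ is at most

$$(2mpkD+1)^W\le R:=(4mpkD)^W.$$

Let $A_0$ consist of $2^m$ parameter vectors, one for each labeling of $x_1,\dots,x_m$. For $n=1,\dots,L$, let $A_n$ be a largest subset of $A_{n-1}$ on which every test of layer $n$ has constant sign. The previous paragraph applies to $A=A_{n-1}$, so $|A_n|\ge|A_{n-1}|/R$. All members of $A_L$ produce the same labeling, so $|A_L|=1$. Hence

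$$2^m\le R^L=(4mpkD)^{WL}.$$

With $u=m/(WL)$ and $B=4WLpkD\ge4$, this says that $2^u\le Bu$. If $u>2\log B$, then $B<2^{u/2}$, and also $u>4$, so that $u\le2^{u/2}$. Multiplying gives $Bu<2^u$, a contradiction. Therefore $m\le2WL\log B$. ∎

We note two consequences. Subtracting a constant $y_j$ from the test $f(x_j,\cdot)$ changes nothing in the proof, so the same bound holds for the pseudo-dimension of $\mathcal F$. Also, for $l=1$ we have $D=L$, so the theorem gives the $O(WL\log W)$ bound of [BHLM19] for piecewise linear networks with a fixed number of pieces. We do not recover the finer estimate of [BHLM19] that removes $W$ from the logarithm, which does use the denominator in Warren's bound.

## 3 LOWER BOUND

For completeness we also treat the lower bound [BMM99, Theorem 3.1]. We keep the bit extraction used in [GJ95, KS97, BMM99] and the replacement of units from [KS97]. The change is that the scale of the input selects the bit, as in the familiar proof that the functions $\mathrm{sgn}(\sin ax)$ have infinite VC dimension. This removes the selection circuit of [BMM99]. The shattered points are no longer binary vectors, but the statement does not require them to be.

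**Theorem 3.1** *Let $\sigma:\mathbf R\to\mathbf R$ tend to $0$ at $-\infty$ and to $1$ at $+\infty$, and have a nonzero derivative at some point $u_0$. For all positive integers $L$ and $W\ge10L-14$, there is a network with $L$ layers, $W$ parameters, a linear output unit, and activation function $\sigma$ at all other computation units, for which*

$$\mathrm{VCdim}(\mathrm{sgn}(\mathcal F))\ge\lfloor L/2\rfloor\lfloor W/2\rfloor.$$

PROOF The case $L=1$ is trivial, so let $L\ge2$, $M=\lfloor L/2\rfloor$ and $N=\lfloor W/2\rfloor$. We shatter the points $x_{ij}=2^{j-M}e_i$, for $1\le i\le N$ and $1\le j\le M$, where $e_1,\dots,e_N$ is the standard basis of $\mathbf R^N$.

Given labels $y_{ij}$, let $a_i$ have the binary expansion $0.y_{i1}\dots y_{iM}1$. Then $a\cdot x_{ij}\in(0,1)$ has $M$-th digit $y_{ij}$, and a later digit equal to $1$. Using linear and threshold units, compute

$$c_1=a\cdot x,\qquad b_s=\mathrm{sgn}(c_s-\tfrac12),\qquad c_{s+1}=2c_s-b_s\qquad(1\le s<M).$$

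Each step deletes the leading digit. So on input $x_{ij}$, none of $c_1,\dots,c_M$ equals $\frac12$, and $\mathrm{sgn}(c_M-\frac12)=y_{ij}$. The unit $c_M$ lies in layer $2M-1$. We follow it by a chain of $L-2M+1$ linear units, the last of which outputs $c_M-\frac12$. Since $M\le3L-5$, the number of parameters is

$$(N+1)+5(M-1)+2(L-2M+1)=N+M+2L-2\le N+5L-7\le W.$$

Extra inputs to the first unit, equal to zero at all our points, bring this number to exactly $W$.

Finally, for $\eta>0$, replace the identity (except at the output) and the threshold function by

$$u\mapsto\frac{\sigma(u_0+\eta u)-\sigma(u_0)}{\eta\,\sigma'(u_0)}\qquad\text{and}\qquad u\mapsto\sigma(u/\eta),$$

respectively. The affine maps applied before and after $\sigma$ can be absorbed into the existing weights and biases, so the architecture is unchanged. If $\eta\to0$ while the argument tends to $u$, the first expression tends to $u$, and the second tends to $\mathrm{sgn}(u)$ provided $u\ne0$. By induction on the layers, the output at each $x_{ij}$ tends to its former nonzero value. For small $\eta$ the network therefore produces the labels $y_{ij}$. ∎
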